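# Aggregate Efficiency against a Strategic Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive generations of $N$ agents play a game with finitely many actions. Each agent best responds to $n$ actions of the previous generation as if they were independent, and a platform decides who observes whom. We assume that types are drawn afresh, every action has positive probability after every sample, and all agents have equally large audiences. We show that two rules keep play at a stable independent-sampling equilibrium for $N$ generations, whatever the platform does. The platform's data must be delayed by $L$ generations, and no action may reach an agent along two chains of length at most $L$. The required $L$ depends on an *influence exponent* $\beta$ of the equilibrium. If $\beta>n$, any $L\to\infty$ suffices. If $\beta<n$, order $\log\log N$ is necessary and sufficient. In nondegenerate binary games of strategic complements or substitutes with $\beta<n$, the threshold is exactly $(1+o(1))\log\log N/\log\beta$.

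## 1. Introduction

Consider a regulator who oversees the platform on which new parents learn what a few earlier parents decided about a vaccine. The platform fabricates nothing and gives every parent the same audience. It can still decide which reports appear together, and parents treat what they see as a random sample. The regulator knows neither the platform's objective nor its algorithm. Is there a rule that she can verify and that makes this control harmless?

Mudekereza (2025) raises this problem. He calls an environment aggregate efficient when correlated samples lead to the behavior that independent samples would produce, and he argues that efficiency is typical when Nature draws the correlation structure at random. He also notes that platforms have reasons to choose atypical structures, and he recommends regulating them. His analysis leaves open which regulation works. A genericity argument cannot answer this question, because the platform chooses its environment after reading the rules.

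We give a worst-case answer for a fixed sample size $n$. A *regulation of order $L$* requires equal audiences and imposes two further rules. The platform may not use data on the $L$ most recent generations. It may also not let one action reach an agent along two different chains of length at most $L$. Within these limits it can run any adaptive algorithm.

Our main result, Theorem 1, covers every finite game in which each action is chosen by some types after each sample. Play starts at an independent-sampling equilibrium that is linearly stable from one generation to the next. We attach to this equilibrium an exponent $\beta>1$, the rate at which the per capita influence of a coalition of an agent's ancestors decays. If $\beta>n$, every regulation whose order tends to infinity protects the equilibrium. If $\beta<n$, the smallest protective order lies asymptotically between $\log_n\log N$ and $\log_\beta\log N$.

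Theorem 2 closes this gap for nondegenerate binary games of strategic complements or substitutes. There, $\beta<n$ exactly when independent sampling admits a second equilibrium or a two-cycle, and the threshold is then $\log_\beta\log N$. Below it, one look at old data lets the platform move the population out of the equilibrium's basin of attraction and keep it out. Table 1 summarizes the results.

**Table 1: Order of regulation needed as $N\to\infty$**

| Stable equilibrium | Protected if | Manipulable if |
|---|---|---|
| $\beta>n$ | $L\to\infty$ | |
| $\beta<n$ | $L\ge(1+\delta)\log_\beta\log N$ | $L\le(1-\delta)\log_n\log N$ |
| $\beta<n$, in the binary games of Theorem 2 | $L\ge(1+\delta)\log_\beta\log N$ | $L\le(1-\delta)\log_\beta\log N$ |

A long but fixed delay might seem sufficient, since old data say almost nothing about a typical agent. In a large population, however, a few agents have extreme ancestries. The platform can bring them together and then enlarge their group generation by generation. The main difficulty is to show that, above the threshold, no amount of repeated selection achieves this.

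*— Related literature:* The independent-sampling benchmark is due to Osborne and Rubinstein (2003) and Salant and Cherry (2020). Kreindler and Young (2013), Oyama, Sandholm and Tercieux (2015), Sawa and Wu (2023), and Osawa (2026) study dynamics with freshly drawn random samples. Mudekereza (2025) allows exogenous correlation. His genericity theorem rests on the concentration of a random law of a Bernoulli sum near the binomial with parameter $1/2$, which Chevallier (2011) proved for the uniform measure. Here correlation is generated by play, the sample size is fixed, and the guarantee holds for every compliant strategy.

Stewart et al. (2019) and Chitiva and Hernández (2026) show how the design of a network can shift collective behavior. Our manipulating strategy builds on contagion from small groups (Morris, 2000) and from rare random clusters (Pęski, 2021).

Adversaries with outdated information appear in distributed computing. Robinson, Scheideler and Setzer (2018) design consensus protocols against an adversary who blocks nodes using data that are one round old. Drees, Gmyr and Scheideler (2016) maintain connectivity against an adversary whose delay has order $\log\log N$. In those papers the protocol chooses the links. In ours the adversary chooses every link, and the game dictates behavior. We know of no earlier threshold for this problem. Our tools come from the study of noisy computation, where Makur, Mossel and Polyanskiy (2020) analyze a related layered model without an adaptive adversary. We credit specific techniques where we use them.

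*— Organization:* Section 2 sets out the framework, and Section 3 defines the benchmark and the exponent. Section 4 states the main result, and Section 5 applies it to binary games. Section 6 gives an extension and concludes. Proofs are in Appendix A.

## 2. Framework

### 2.1 Setup and Preliminaries

There are a finite action set $\mathcal A$ with $K\ge2$ elements and a sample size $n\ge2$. An agent draws a type, observes a sample $x\in\mathcal A^n$, estimates the distribution of play from the frequencies in $x$, and best responds. Payoffs, the type distribution and the inference procedure matter only through the law $\sigma(x)\in\Delta(\mathcal A)$ of her action. This *response function* is symmetric in the $n$ signals. We maintain the following assumption throughout.

**Assumption 1 (Heterogeneity).** $\underline\sigma:=\min_{x,a}\sigma(x)(a)>0$.

It holds, for example, under logit choice, or when each action is dominant for a positive mass of types.

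If the signals are independent with laws $m_1,\dots,m_n$, the action has law
$$\Psi(m_1,\dots,m_n):=\sum_{x\in\mathcal A^n}\sigma(x)\prod_{i=1}^n m_i(x_i).$$
The map $\Psi$ is affine in each argument. The aggregate response under independent sampling is $T(\theta):=\Psi(\theta,\dots,\theta)$. We write $\mathrm{TV}$ for total variation distance.

### 2.2 Sampling Process

Each generation $t=0,1,2,\dots$ has $N$ agents. Types are independent across agents and generations. For $t\ge1$, the platform chooses a network $G_t$ that gives each agent of generation $t$ an ordered list of $n$ *contacts* in generation $t-1$. Her sample consists of their actions.

A *chain* of length $j$ starts at an agent and moves $j$ times to a contact. Its endpoint is a *depth-$j$ ancestor* of that agent.

**Definition 1 (Regulation).** A strategy of the platform obeys the *regulation of order $L$* if the following hold for all $t\ge1$.

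1. *Equal visibility.* Each agent of generation $t-1$ appears exactly $n$ times in $G_t$.
2. *Delay.* $G_t$ depends only on the platform's own randomization and on the types and actions of generations up to $t-L-1$.
3. *No overlap.* For $j\le\min\{L,t\}$, the $n^j$ chains of length $j$ from any agent of generation $t$ have distinct endpoints.

A strategy that obeys one order obeys all lower orders. Compliance is possible whenever $n^L\le N$, which we assume. To see this, number the agents of each generation from $0$ to $N-1$ and let
$$u\ \text{ observe }\ nu,\ nu+1,\ \dots,\ nu+n-1\pmod N.\tag{1}$$
This is the generalized de Bruijn network. The depth-$j$ ancestors of $u$ are $n^j$ consecutive residues.

Let $\theta_t\in\Delta(\mathcal A)$ and $p_t\in\Delta(\mathcal A^n)$ be the empirical distributions of actions and samples in generation $t$. By equal visibility, the marginals of $p_t$ average to $\theta_{t-1}$. Thus $p_t$ is an endogenous version of the correlation structure in Mudekereza (2025).

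## 3. Equilibrium Concept

### 3.1 The Benchmark

A *sampling equilibrium with statistical inference* (SESI) is a fixed point $\theta^*$ of $T$. It is *stable* if the derivative $DT(\theta^*)$, on the tangent space of the simplex, has spectral radius below one.

Except in Section 6.1, we fix a stable SESI $\theta^*$ and draw the actions of generation $0$ independently from it. The distortion at date $t$ is
$$D_t:=\mathrm{TV}(\theta_t,\theta^*)+\mathrm{TV}\big(p_t,(\theta^*)^{\otimes n}\big).$$

**Definition 2 (Protection).** A sequence of orders $L_N$ *protects* $\theta^*$ if, for every $\epsilon>0$,
$$\sup\ \mathbb P\Big(\max_{1\le t\le N}D_t>\epsilon\Big)\longrightarrow0\quad\text{as }N\to\infty,$$
where the supremum is over strategies that obey the regulation of order $L_N$. The sequence leaves $\theta^*$ *manipulable* if there are $c>0$ and compliant strategies with
$$\mathbb P\Big(\max_{t\le\log N}\mathrm{TV}(\theta_t,\theta^*)\ge c\Big)\longrightarrow1.$$

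### 3.2 The Influence Exponent

Place agents on a complete $n$-ary tree of depth $\ell$, where each internal node responds to its $n$ *inputs*. When the leaves are independent with laws $(m_v)$, the root has law $\Psi^\ell((m_v))$, obtained by applying $\Psi$ level by level.

A *pattern* $s$ fixes the actions at some leaves and draws the others independently from $\theta^*$. Let $|s|$ be the number of fixed leaves and $m(s)$ the law of the root. We measure departures from equilibrium by
$$\Gamma(m):=\max_a\Big(1-\frac{m(a)}{\theta^*(a)}\Big).$$
This is the least weight $\gamma$ for which $m=(1-\gamma)\theta^*+\gamma m'$ for some law $m'$. The function $\Gamma$ is convex, and $\underline\sigma\,\Gamma(m)\le\mathrm{TV}(m,\theta^*)\le\Gamma(m)\le1$.

**Definition 3 (Influence Exponent).** Let $R_\ell$ be the maximum of $\Gamma(m(s))/|s|$ over nonempty patterns of depth $\ell$. The *influence exponent* is $\beta:=\lim_{\ell\to\infty}R_\ell^{-1/\ell}$.

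**Observation 1.** *The limit exists and lies in $(1,\infty]$. Moreover, $R_\ell\ge\beta^{-\ell}$ for every $\ell\ge1$.*

Every computed value of $R_\ell$ therefore gives the regulator a valid lower bound on $\beta$.

## 4. Aggregate Efficiency

### 4.1 Main Result

**Theorem 1 (Aggregate Efficiency under Regulation).** *Let $\theta^*$ be a stable SESI of a finite game that satisfies Assumption 1, and fix $\delta\in(0,1)$.*

1. *If $\beta>n$, every sequence $L_N\to\infty$ protects $\theta^*$.*
2. *If $\beta\le n$, every sequence $L_N\ge(1+\delta)\log_\beta\log N$ protects $\theta^*$.*
3. *If $\beta<n$, every sequence $L_N\le(1-\delta)\log_n\log N$ leaves $\theta^*$ manipulable.*

The game need not be monotone, have a potential, or have a unique equilibrium. The network need not be random, well mixed, or even connected.

The bounds in parts 2 and 3 are close when samples are large and responses are smooth. If changing one signal moves $\sigma$ by at most $\Lambda/n<1$ in total variation, then $\mathrm{TV}(m(s),\theta^*)\le(\Lambda/n)^\ell|s|$, so $\beta\ge n/\Lambda$. The ratio of $\log_\beta\log N$ to $\log_n\log N$ is then at most $\log n/\log(n/\Lambda)$.

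Neither rule can be dropped. The strategy in part 3 avoids overlap up to a depth that is a power of $\log N$, so a much deeper ban on overlap does not replace the delay. Conversely, a ban on all data does not replace the ban on overlap.

**Proposition 1.** *Suppose the game has two stable SESIs and $1\le L_N\le(1-\delta)\log_n\log N$. There is a fixed compliant network under which $\mathbb E\,\theta_N$ is the same, up to $o(1)$, whichever SESI play starts from.*

### 4.2 Proof Sketch

Forecast each agent's action from data that are $d$ generations old, where $d$ is a small fraction of $L$. Idiosyncratic types destroy information, so large surprises in this forecast are doubly exponentially rare in $d$. Without a surprise, an abnormal forecast requires about $\beta^d$ abnormal forecasts among the depth-$d$ ancestors.

A union bound over the platform's choices is not available, because there are too many. We instead show that any sufficiently large tree of abnormal ancestors either contains many surprises or descends from an earlier tree of the same shape. The first such tree must therefore contain almost $\beta^L$ surprises. They are conditionally independent, because the tree was wired before they occurred. Once their number exceeds $\log N$ by a wide margin, no such tree appears.

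For the converse, $\beta<n$ means that a vanishing fraction of an agent's distant ancestors can sway her. The platform searches old data for the few unusual pieces of such a pattern and assembles them.

## 5. Application: Strategic Complements and Substitutes

Let $\mathcal A=\{A,B\}$, and identify a law with its probability of $A$. The game is *monotone* if $\sigma(x)$ is nondecreasing, or nonincreasing, in the number of $A$'s in $x$. This covers games of strategic complements and substitutes with monotone inference, the main cases in Mudekereza (2025). The game is *nondegenerate* if $(T\circ T)'\neq1$ at every fixed point of $T\circ T$.

**Theorem 2 (Sharp Threshold).** *Let $\theta^*$ be a stable SESI of a nondegenerate monotone binary game that satisfies Assumption 1, and fix $\delta\in(0,1)$.*

1. *If $\theta^*$ is the only fixed point of $T\circ T$, then $\beta>n$, so every sequence $L_N\to\infty$ protects $\theta^*$.*
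2. *Otherwise $\beta<n$, and every sequence $L_N\ge(1+\delta)\log_\beta\log N$ protects $\theta^*$. If instead $L_N\le(1-\delta)\log_\beta\log N$, there is a compliant strategy, using data only on generation $0$, with the following effect. With probability tending to one, at every even date $t\in[\log N,N]$, another fixed point of $T\circ T$ lies between $\theta^*$ and $\theta_t$.*

Under complements, the other fixed points of $T\circ T$ are other SESIs. Part 2 then applies to every stable SESI, however large its basin of attraction. Under substitutes, the other fixed points form two-cycles, so even a unique and stable SESI is vulnerable when a two-cycle exists.

**Example.** Let $n=3$ and $0<\varepsilon<1/6$. Each action is dominant for a mass $\varepsilon$ of types, and the other types follow the majority of their sample. Then
$$T(\theta)=\varepsilon+(1-2\varepsilon)(3\theta^2-2\theta^3).$$
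The game is nondegenerate and has two stable SESIs, so $\beta<3$ at each. Fixing one of three signals gives $\Gamma=2(1-2\varepsilon)\theta^*(1-\theta^*)<1/2$, and fixing more gives $\Gamma<1$. Hence $R_1<1/2$ and $\beta>2$. For $N=10^9$, the quantity $\log_\beta\log N$ lies between $2.7$ and $4.4$. The theorem is asymptotic, so these numbers indicate only the scale.

## 6. Extensions and Concluding Remarks

### 6.1 Prescribing the Network

If the regulator can prescribe the network, she needs neither stability nor an equilibrium starting point. One deterministic network reproduces the law of motion of independent sampling in every game that we consider.

**Theorem 3 (A Universal Network).** *Let $N=n^L$, and use network (1) in every period. For every finite game that satisfies Assumption 1, there is $c>0$ such that the following holds for large $N$ and any actions of generation $0$. With probability at least $1-\exp(-N^c)$,*
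$$\mathrm{TV}\big(p_t,\theta_{t-1}^{\otimes n}\big)+\mathrm{TV}\big(\theta_t,T(\theta_{t-1})\big)\le N^{-c}\qquad\text{for all }L<t\le\exp(N^c).$$

The bound concerns the error in each period. Unstable dynamics may amplify these errors, just as they amplify the errors of random sampling.

### 6.2 Conclusion

At a stable equilibrium, aggregate efficiency can be enforced without assuming that the environment is generic. A delay on data and a ban on short overlaps suffice, and their order need grow only as $\log\log N$.

We do not determine the necessary order when $\beta=n$, or the exact constant outside the games of Theorem 2. Our agents act once and have fresh types, so the results do not cover inertia or persistent traits that a platform could learn. Finally, protection secures the independent-sampling outcome, which for small $n$ need be neither a Nash equilibrium nor a welfare optimum.

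## Appendix A: Proofs for the Main Text

Put $\eta:=1-\underline\sigma$. The constants $C,c>0$ do not depend on $N$.

By symmetry, each partial derivative of $\Psi$ at $(\theta^*,\dots,\theta^*)$ equals $DT(\theta^*)/n$. Choose a norm in which $DT(\theta^*)$ is a strict contraction, and write $\langle m\rangle:=\|m-\theta^*\|$. Scale the norm so that $\Gamma(m)/C_0\le\langle m\rangle\le\Gamma(m)$. A first-order expansion gives $\lambda<1$ and $r_0>0$ such that
$$\max_i\langle m_i\rangle\le r_0\quad\Longrightarrow\quad\langle\Psi(m_1,\dots,m_n)\rangle\le\frac\lambda n\sum_i\langle m_i\rangle.\tag{2}$$
We take $r_0<\langle\delta_a\rangle$ for every point mass $\delta_a$.

### Loss of information on trees

The first inequality below is the standard tensorization of strong data processing (Ahlswede and Gács, 1976; Raginsky, 2016). The second follows by the conditioning argument of Marton (1986).

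**Lemma 1.** *Let $P$ be a product law on the leaves of a tree of depth $\ell$, and let $W_\ell$ be the channel from the leaves to the root. For every law $Q$ on the leaves,*
$$\mathrm{KL}(QW_\ell\,\|\,PW_\ell)\le\eta^\ell\,\mathrm{KL}(Q\,\|\,P).$$
*If $X\sim P$ and $Z:=\Psi^\ell((\delta_{X_v}))$, then for every $\epsilon>0$,*
$$\mathbb P\big(\mathrm{TV}(Z,\mathbb EZ)\ge\epsilon\big)\le2^K\exp(-2\epsilon^2\eta^{-\ell}).$$

*Proof.* The first claim is trivial for $\ell=0$. For the inductive step, let $Y_i$ be the action of the root's $i$-th input and $X_i$ the vector of leaves below it. Then
$$\begin{aligned}\mathrm{KL}(Q_Y\|P_Y)&=\sum_i\mathbb E_Q\,\mathrm{KL}(Q_{Y_i|Y_{<i}}\|P_{Y_i})\le\eta^{\ell-1}\sum_i\mathbb E_Q\,\mathrm{KL}(Q_{X_i|Y_{<i}}\|P_{X_i})\\&\le\eta^{\ell-1}\sum_i\mathbb E_Q\,\mathrm{KL}(Q_{X_i|X_{<i}}\|P_{X_i})=\eta^{\ell-1}\mathrm{KL}(Q\|P).\end{aligned}$$
The equalities are the chain rule. The first inequality is the inductive hypothesis. The second uses convexity and the independence of $X_i$ and $Y_{<i}$ given $X_{<i}$.

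For a fixed action $a$, write $\sigma(x)=\underline\sigma\,\delta_a+\eta\,\sigma'(x)$, where $\sigma'$ is another channel. Joint convexity and data processing show that the root contributes one more factor $\eta$.

For $S\subseteq\mathcal A$, let $E$ be the event $Z(S)-\mathbb EZ(S)\ge\epsilon$. If $P(E)>0$, apply the first claim and Pinsker's inequality to $Q=P(\cdot\,|E)$. This gives $2\epsilon^2\le\eta^\ell\log(1/P(E))$. Summing over $S$ proves the second claim. ∎

### Proof of Observation 1

Write each leaf law as $m_v=(1-\Gamma(m_v))\theta^*+\Gamma(m_v)m_v'$. Form a random pattern $s$ by independently fixing leaf $v$ with probability $\Gamma(m_v)$, at an action drawn from $m'_v$. Since $\Psi^\ell$ is affine in each argument, $\Psi^\ell((m_v))=\mathbb E\,m(s)$. Convexity of $\Gamma$ gives
$$\Gamma\big(\Psi^\ell((m_v))\big)\le R_\ell\sum_v\Gamma(m_v).\tag{3}$$
Hence $R_{\ell+j}\le R_\ell R_j$. By Fekete's lemma, $R_\ell^{1/\ell}$ converges to its infimum.

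The leaf law of a pattern $s$ has relative entropy at most $|s|\log(1/\underline\sigma)$ with respect to independent draws from $\theta^*$. Lemma 1 and Pinsker's inequality give $R_\ell\le C\eta^{\ell/2}$, so $\beta>1$. ∎

### Two lemmas for protection

The first lemma shows that the exponent $\beta$ survives small disturbances at all the other leaves.

**Lemma 2.** *Let $1<b<\min\{\beta,n\}$. For every sufficiently small $r>0$ and all sufficiently large $d$, if fewer than $b^d$ leaves have $\langle m_v\rangle>r$, then $\langle\Psi^d((m_v))\rangle\le r/2$.*

*Proof.* Choose $b'$ with $b<b'<\min\{\beta,n\}$, and then $M$ with $2C_0R_M\le(b')^{-M}$. Let $r\le r_0/(n^M+1)$ and $\phi(m):=(\langle m\rangle-r)^+$. We claim that
$$\phi\big(\Psi^M((m_v))\big)\le(b')^{-M}\sum_v\phi(m_v).\tag{4}$$
If all $\langle m_v\rangle\le r_0$, then (2) bounds the left side by $n^{-M}\sum_v\phi(m_v)$. Otherwise $\sum_v\phi(m_v)\ge r_0-r\ge n^Mr$, so $\sum_v\langle m_v\rangle\le2\sum_v\phi(m_v)$. In that case (3) bounds the left side by $2C_0R_M\sum_v\phi(m_v)$. This proves (4).

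Fix $j$ with $\lambda^j\le1/4$, and let $d'$ be the largest multiple of $M$ not exceeding $d-j$. By (4), each node at height $d'$ has $\phi\le(b')^{-d'}b^d$, which is at most $r$ for large $d$. These nodes have $\langle m\rangle\le2r\le r_0$. By (2), the root has $\langle m\rangle\le r/2$. ∎

Let $\mathcal F_t$ be generated by the platform's randomization and by the types and actions of generations up to $t$. For $t<0$, it contains only the randomization. For an agent $u$ of generation $t$ and $0\le h\le L$, let $m_u^h$ be the law of her action given $\mathcal F_{t-h}$.

By the delay, $G_1,\dots,G_t$ are $\mathcal F_{t-h}$-measurable. By the ban on overlap, different branches of her ancestry involve disjoint sets of still unknown types and initial actions. Thus, for $j\le\min\{h,t\}$, the actions of her depth-$j$ ancestors $v$ are independent given $\mathcal F_{t-h}$, and
$$m_u^h=\Psi^j\big((m_v^{h-j})_v\big).\tag{5}$$
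If $h>t$, then $m^h_u=\theta^*$.

**Lemma 3.** *Let $1\le d<L$ and $n^d\le N^{1/4}$. For large $N$ and each $t\ge1$, with probability at least $1-\exp(-N^{1/5})$, every $\vartheta\in\Delta(\mathcal A)$ satisfies*
$$\mathrm{TV}(p_t,\vartheta^{\otimes n})+\mathrm{TV}(\theta_t,T(\vartheta))\le\frac{2n}N\sum_v\mathrm{TV}(m_v^d,\vartheta)+CN^{-1/8},$$
*where $v$ ranges over generation $t-1$.*

*Proof.* Condition on $\mathcal F_{t-1-d}$. An agent with contacts $v_1,\dots,v_n$ has sample law $\bigotimes_im^d_{v_i}$. By equal visibility, the conditional mean of $p_t$ is within $\frac nN\sum_v\mathrm{TV}(m_v^d,\vartheta)$ of $\vartheta^{\otimes n}$. Applying $\sigma$ gives the same bound for the conditional mean of $\theta_t$ and $T(\vartheta)$.

Each coordinate of $p_t$ or $\theta_t$ is a function of at most $(d+1)N$ independent variables. By equal visibility, one variable changes it by at most $n^d/N$. The bounded differences inequality (McDiarmid, 1989) bounds the probability of a deviation $\epsilon$ from the mean by
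$$2\exp\Big(-\frac{2\epsilon^2N}{(d+1)n^{2d}}\Big).$$
Take $\epsilon=N^{-1/8}$ and sum over the finitely many coordinates. ∎

### Proof of Theorem 1, parts 1 and 2

*Part 1.* Choose $d\to\infty$ with $d<L_N$ and $n^d\le N^{1/4}$. By (3) and (5), every agent has $\Gamma(m_v^d)\le R_dn^d$, which tends to zero. Apply Lemma 3 with $\vartheta=\theta^*$ at each date $t\le N$.

*Part 2.* We may lower the order to $L=\lceil(1+\delta)\log_\beta\log N\rceil$. Choose $b\in(1,\beta)$ and an integer $J$ such that $(1+\delta)\frac J{J+2}\log_\beta b>1$. Put
$$d:=\Big\lfloor\frac L{J+2}\Big\rfloor,\qquad\kappa:=\Big\lfloor\frac{b^d}{J+1}\Big\rfloor.$$
Then $\kappa^J/\log N\to\infty$. Fix an arbitrarily small $r$ for which Lemma 2 holds. We call an agent's depth-$d$ ancestors her *sources*.

*Step 1: Surprises are rare.* Call an agent $w$ of generation $t\ge d$ *abnormal* if $\langle m_w^d\rangle>r$, and *surprising* if $\|m_w^d-m_w^{2d}\|>r/2$.

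If $t<2d$, then $m_w^{2d}=\theta^*$, so every abnormal agent is surprising. If $t\ge2d$, an abnormal agent who is not surprising has $\langle m_w^{2d}\rangle>r/2$. By (5) and Lemma 2, she has at least $b^d\ge(J+1)\kappa$ abnormal sources.

Given $\mathcal F_{t-2d}$, the forecast $m_w^d$ is $\Psi^d$ applied to independent actions, and its mean is $m_w^{2d}$. By Lemma 1, $w$ is surprising with conditional probability at most $q:=2^K\exp(-cr^2\eta^{-d})$.

Now take an agent $u$ of generation $t\ge(J+1)d$ and condition on $\mathcal F_{t-(J+2)d}$. Since $(J+2)d\le L$, her ancestry is already determined, and her depth-$Jd$ ancestors are surprising independently of one another. The probability that at least $\kappa^J$ of them are surprising is at most
$$(n^{Jd}q)^{\kappa^J}\le\exp(-\kappa^J)$$
for large $N$. With probability tending to one, uniformly over strategies, this happens to no agent of generations $(J+1)d,\dots,2N$. We work on this event.

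*Step 2: No agent has a witness.* We trace deviations back to rare events, in the spirit of Toom (1980). A *witness* for $u$ is a tree of height $J$ rooted at $u$ with two properties. Each node at height $i\ge1$ has $(J+2-i)\kappa$ of its sources as inputs, and every leaf is abnormal.

Suppose some agent of generations $(J+1)d,\dots,2N$ has a witness. Take such an agent $u$ in the earliest generation $t$. Call a leaf of her witness *spoiled* if it is surprising. Call an internal node spoiled if at least $\kappa$ of its inputs are spoiled. A spoiled root would have at least $\kappa^J$ surprising leaves, so the root is unspoiled. In particular $t\ge(J+2)d$, since otherwise every leaf would be surprising.

Starting from the root, keep $(J+1-i)\kappa$ unspoiled inputs of each retained node at height $i\ge1$. Every retained leaf is abnormal and not surprising, so we can attach $(J+1)\kappa$ abnormal sources to it. All heights now rise by one, and each retained input of $u$ is the root of a witness. Such an input belongs to generation $t-d\ge(J+1)d$. This contradicts the choice of $t$.

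*Step 3: Few agents are abnormal.* Fix an agent $u$ in the same range of generations, and consider her full tree of sources of height $J$. Mark each abnormal leaf. Mark a node at height $i\ge1$ if at least $(J+2-i)\kappa$ of its sources are marked. By Step 2, the root is unmarked.

An unmarked internal node has fewer than $b^d$ marked sources out of $n^d$. A uniformly random path from the root therefore reaches a marked leaf with probability at most $J(b/n)^d$.

By equal visibility, every agent is the endpoint of exactly $n^{Jd}$ chains of length $Jd$. Averaging over $u$ shows that the share of abnormal agents in each of generations $d,\dots,N$ is at most $J(b/n)^d$. In earlier generations, $m_v^d=\theta^*$. Lemma 3 now gives, with probability tending to one,
$$\max_{1\le t\le N}D_t\le2n\big(C_0r+J(b/n)^d\big)+CN^{-1/8}.$$
Since $b<n$ and $r$ is arbitrarily small, $\theta^*$ is protected. ∎

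### Assembling a pattern

The *blocks* of a pattern of depth $H\ge L$ are its $n^{H-L}$ subtrees of depth $L$. A block is *special* if it contains a fixed leaf.

**Lemma 4.** *Let $L\to\infty$, $L\le H=o(\log N)$ and $k=o(\log N)$. Let $s$ be a pattern of depth $H$ with at most $k$ fixed leaves per block, whose share $\rho$ of special blocks satisfies $\rho\le\underline\sigma^k/(4L)$. Then some strategy obeys the regulation of order $L$, uses data only on generation $0$, and has the following property. Apart from $o(N)$ agents, generation $H$ splits into $n^H$ classes of equal size $N^{1-o(1)}$. With probability tending to one, every class has an empirical distribution within $o(1)$ of $m(s)$.*

*Proof.* Think of $N$ seats, each occupied by one agent per generation. Put $B:=\lfloor N/n^H\rfloor-1$. Set aside $N-Bn^H$ seats, which number between $n^H$ and $2n^H$, and connect them among themselves as in (1).

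Divide the other seats into $Bn^{H-L}$ *teams* of size $n^L$. Label the seats in a team by $(w_1,\dots,w_L)\in\{1,\dots,n\}^L$. At each date $t\le L$, a seat observes the $n$ seats of its team that agree with it outside coordinate $t$.

After observing generation $0$, the platform assigns the teams distinct *addresses* $(i,w_{L+1},\dots,w_H)$, with $i\le B$, by a rule described below. Every seat then has a label $(i,w)$ with $w\in\{1,\dots,n\}^H$. At each date $t>L$, it observes the $n$ seats that have the same $i$ and agree with $w$ outside coordinate $t$, counted cyclically modulo $H$.

The data first affect $G_{L+1}$, so the delay is respected. Visibility is equal. A chain of length at most $H$ acts on distinct coordinates, so there is no overlap up to depth $H$. Moreover, all agents of generation $H$ with the same $i$ have the same ordered depth-$H$ ancestors. The blocks of their trees are the teams whose addresses begin with $i$.

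To assign addresses, reserve a share $1/L$ of the teams, rounded up, as a pool. Put $B':=\lfloor(1-2/L)B\rfloor$, and list the addresses with $i\le B'$ that correspond to special blocks of $s$. Inspect the pool one team at a time, looking only at the leaves that the next unfilled address requires to be fixed. Give the team that address if its generation-$0$ actions match there.

Each inspection succeeds with conditional probability at least $\underline\sigma^k$. The size of the pool times $\underline\sigma^k$ tends to infinity and is at least four times the length of the list. By comparison with a binomial variable, the list is filled with probability tending to one. Fill the other addresses with $i\le B'$ from outside the pool, and assign the remaining teams in a fixed order.

Conditional on the inspections, all uninspected leaves remain independent with law $\theta^*$. Hence the trees indexed by $i\le B'$ are independent copies of the pattern $s$. Let class $w$ consist of the seats $(i,w)$ with $i\le B$. In generation $H$, its first $B'$ actions are independent with law $m(s)$. Since $B'/B\to1$ and $B=N^{1-o(1)}$, Hoeffding's inequality and a union bound over classes finish the proof. ∎

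### Proof of Theorem 1, part 3

We may raise the order to $L=\lfloor(1-\delta)\log_n\log N\rfloor$. Put $k:=n^L$ and $H_0:=\lceil(\log N)^{1-\delta/2}\rceil$, so that $k=o(H_0)$.

The *density* of a pattern of depth $j$ is $|s|/n^j$. Let $\alpha\le1$ be the least density among patterns of depth at most $H_0$ with $\langle m(s)\rangle>r_0$. A single fixed leaf is one such pattern. We claim that every pattern of depth $j\le H_0$ satisfies
$$\langle m(s)\rangle\le\frac n\alpha\cdot\frac{|s|}{n^j}.$$
This is clear for $j=0$. If some input of the root has $\langle m\rangle>r_0$, then $s$ has density at least $\alpha/n$, and the right side is at least one. Otherwise the claim follows from (2) by induction.

By Observation 1, $\beta^{-H_0}\le R_{H_0}\le C_0n^{1-H_0}/\alpha$. Hence $\alpha\le C_0n(\beta/n)^{H_0}$.

Take a pattern that attains $\alpha$, and let $H\le H_0$ be its depth. Since $n^{-H}\le\alpha$, we have $H\ge cH_0\ge L$ for large $N$. Its share of special blocks is at most $n^L\alpha$, which is below $\underline\sigma^k/(4L)$ for large $N$. Lemma 4 gives $\langle\theta_H\rangle\ge r_0/2$ with probability tending to one, and $H\le\log N$. ∎

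### Proof of Proposition 1

Partition the seats into groups with sizes between $n^{L_N}$ and $2n^{L_N}$, and use (1) within each group. Each group evolves as a Markov chain. From any state, it moves to a given unanimous state with probability at least $\underline\sigma^{2n^{L_N}}=N^{-o(1)}$. Two copies with different initial laws can therefore be coupled to disagree at date $N$ with probability at most $(1-N^{-o(1)})^N$, which tends to zero. Averaging over groups proves the claim. ∎

### Proof of Theorem 2

The two-level map $\Psi^2$ is nondecreasing in each of its $\nu:=n^2$ arguments.

*Part 1.* The iterates of $T\circ T$ from $0$ and from $1$ converge to $\theta^*$. By monotonicity, there is an even $j$ such that every node at height $j$ has $\langle m\rangle\le r_0$, whatever the leaves. Such a node has law $\theta^*$ unless it lies above a fixed leaf. By (2), $\langle m(s)\rangle\le(\lambda/n)^{\ell-j}|s|$ at depth $\ell\ge j$. Hence $\beta>n$, and Theorem 1 applies.

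*Part 2.* For even $\ell$, define $R_\ell^+$ and $R_\ell^-$ by allowing leaves to be fixed only at $A$, or only at $B$. Monotonicity gives $R_\ell=\max\{R^+_\ell,R^-_\ell\}$. The proof of Observation 1 applies to each sequence and yields exponents $\beta_\pm$, with $\beta=\min\{\beta_+,\beta_-\}$ and $R_\ell^\pm\ge\beta_\pm^{-\ell}$.

If $T\circ T$ has no fixed point above $\theta^*$, the argument of part 1 gives $\beta_+>n$. If it has one, fixing all leaves at $A$ gives $\beta_+\le n$. The same holds below $\theta^*$. After relabeling the actions, we may therefore assume that $\beta=\beta_+\le n$ and that $T\circ T$ has a fixed point above $\theta^*$. Protection follows from Theorem 1.

Call $z:=(m-\theta^*)/(1-\theta^*)$ the *value* of a law $m\ge\theta^*$. It equals $\Gamma(m)$. In these coordinates, write $F:[0,1]^\nu\to[0,1]$ for $\Psi^2$ and $f$ for $T\circ T$. A *level* now means one application of $F$.

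Let $z_0<1$ be the smallest positive fixed point of $f$. Then $f'(0)<1$, $f(z)<z$ on $(0,z_0)$, and, by nondegeneracy, $f'(z_0)>1$. By symmetry, every partial derivative of $F$ at $(z,\dots,z)$ equals $f'(z)/\nu$.

*Step 1: There is $C_1\ge1$ such that, if all leaves have values in $[0,z_0]$, the value $z_u$ of any node is at most $C_1$ times the average $\bar z_u$ of its leaves.*

Choose $e\in(0,z_0/2)$ such that all partial derivatives of $F$ are at most $1/\nu$ on $[0,e]^\nu$ and at least $1/\nu$ on $[z_0-e,z_0]^\nu$. Call $z_0-z_u$ the *deficit* of $u$.

Since $F$ is monotone and affine in each argument, a node's deficit is at least $1/\nu$ times that of each input. So if its deficit is at most $e/\nu$, its inputs lie in $[z_0-e,z_0]$, and its deficit is at least their average deficit. Induction on height gives
$$z_0-\bar z_u\le\frac{\nu z_0}e\,(z_0-z_u),$$
because the inequality is trivial at leaves and when the deficit exceeds $e/\nu$. Thus a node with deficit at most $e/(2\nu)$ has $\bar z_u\ge z_0/2>e$.

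Choose $i$ with $f^i(z_0-e/(2\nu))\le e$, and consider a node with value above $e$. If it has at least $i$ levels below it, some node $i$ levels below has deficit less than $e/(2\nu)$. If it has fewer, one of its leaves has value above $e$. In both cases $\bar z_u\ge c_1:=e\nu^{-i}$.

Finally, $z_u\le(\nu/c_1)\bar z_u$ follows by induction on height. If some input of $u$ has value above $e$, the right side is at least one. Otherwise $z_u$ is at most the average value of its inputs. Take $C_1:=\nu/c_1$.

*Step 2: Small patterns cross $z_0$.* Fix $M$ with $(2C_1)^{1/(2M)}\le\beta^{\delta/2}$. Choose $y\in(z_0,1)$ close enough to $z_0$ that $f(z)>z$ on $(z_0,y]$, and that the root of an $M$-level tree has value at most $2C_1\bar z$ whenever its leaves lie in $[0,y]$. The second requirement can be met because both sides are affine in each leaf. It suffices to check the finitely many vertices of the cube, where Step 1 and continuity apply.

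Let $g_j$ be the least number of leaves, fixed at $A$, that give the root of a $jM$-level tree value at least $y$. Then $g_0=1$, and $g_j\le\nu^Mg_{j-1}$ because $f(y)\ge y$. We claim that every such tree, with $|s|$ leaves fixed at $A$, has root value at most
$$\nu^M(2C_1)^j\,|s|/g_j.$$
This is clear for $j=0$. If a node $M$ levels below the root has value at least $y$, then $|s|\ge g_{j-1}\ge g_j/\nu^M$, and the bound is at least one. Otherwise, the choice of $y$ and the inductive hypothesis bound the root's value by $(2C_1)^j|s|/g_{j-1}$, which is enough.

Since $R^+_{2Mj}\ge\beta^{-2Mj}$, we obtain
$$g_j\le\nu^M(2C_1)^j\beta^{2Mj}\le\nu^M\beta^{(1+\delta/2)2Mj}.$$
Raise the order of regulation to the smallest multiple $L$ of $2M$ that is at least $(1-\delta)\log_\beta\log N$. There is then a pattern $s_0$ of depth $L$ with value at least $y$ and with
$$k:=|s_0|=O\big((\log N)^{1-\delta/2}\big).$$

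*Step 3: Dilution.* Choose $\gamma\in(0,1)$ with $f((1-\gamma)y)\ge y$. Build a random pattern $s_{i+1}$ by placing $\nu$ independent subtrees under one new level. Each subtree is empty with probability $\gamma$ and is otherwise a copy of $s_i$.

If $a_i$ is the expected value of $s_i$, then $a_{i+1}=f((1-\gamma)a_i)$. Hence $a_i\ge y$ for all $i$. The expected share $\rho$ of special blocks is $(1-\gamma)^i$.

Let $\epsilon:=(y-z_0)/2$. The value of $s_i$ minus $\epsilon\rho(1-\gamma)^{-i}$ has expectation at least $y-\epsilon>0$. Some realization therefore has value at least $y-\epsilon$ and $\rho\le(1-\gamma)^i/\epsilon$.

Starting this construction from a single fixed leaf shows that $R_{2i}\ge c\,((1-\gamma)\nu)^{-i}$. Thus $\beta\le n\sqrt{1-\gamma}<n$.

Starting it from $s_0$, take $i:=\lceil(\log N)^{1-\delta/4}\rceil$ and $H:=L+2i$. Since $k=o(i)$, Lemma 4 applies. Fix $y'\in(z_0,y-\epsilon)$, and let $I\subset[0,1]$ be the interval of shares of $A$ whose value is at least $y'$. With probability tending to one, every class has a share in $I$ at the even date $H\le\log N$.

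*Step 4: Persistence.* Since $f(y')>y'$, there is $\zeta>0$ with the following property. If $I'$ is the closed $\zeta$-neighborhood of $T(I)$ in $[0,1]$, then the $\zeta$-neighborhood of $T(I')$ in $[0,1]$ lies in $I$.

After date $H$, modify the network of Lemma 4. The $a$-th contact of seat $(i,w)$ stays in the same class as before, but its index becomes $\pi_{t,w,a}(i)$. The $\pi_{t,w,a}$ are independent uniform permutations of $\{1,\dots,B\}$. This change uses no data and preserves equal visibility. It creates no overlap, because distinct chains of length at most $H$ still end in distinct classes.

Condition on the networks and actions through date $t-1$. The expected share of a class at date $t$ is $\Psi$ applied to the shares of the $n$ classes it observes. By monotonicity, it lies in $T(I)$ if those shares lie in $I$, and in $T(I')$ if they lie in $I'$.

Reveal the entries of the class's $n$ permutations one at a time, and then its $B$ types. A transposition changes the share by at most $2/B$, and a type changes it by at most $1/B$. The resulting Doob martingale thus has $(n+1)B$ increments, each bounded by $2/B$. Azuma's inequality bounds the probability of a deviation $\zeta$ by $2\exp(-\zeta^2B/(8(n+1)))$.

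A union bound over classes and dates shows that, with probability tending to one, all class shares lie in $I$ at every even date in $[H,N]$. The seats set aside number $o(N)$, and $y'>z_0$. Hence $\theta_t$ has value above $z_0$ at all these dates. ∎

### Proof of Theorem 3

Network (1) obeys the regulation of order $L$. Lemmas 1 and 3 and equation (5) do not use stability. At the dates considered here, they do not use the law of generation $0$ either.

Fix $t>L$ and put $d:=\lfloor L/4\rfloor$. The chain from an agent $v$ that makes the choices $a_1,\dots,a_L\in\{0,\dots,n-1\}$ ends at
$$n^Lv+\sum_ia_in^{L-i}\equiv\sum_ia_in^{L-i}\pmod N.$$
This does not depend on $v$. By (5), all agents of generation $t-1$ share one forecast $m_v^L=:\vartheta$.

For $d\le h<L$, apply Lemma 1 conditionally on $\mathcal F_{t-2-h}$. It gives
$$\mathbb P\big(\mathrm{TV}(m_v^h,m_v^{h+1})\ge\eta^{d/4}\big)\le2^K\exp(-2\eta^{-d/2}).$$
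Outside the union of these events over $v$ and $h$, every $v$ has $\mathrm{TV}(m_v^d,\vartheta)\le L\eta^{d/4}$. By Lemma 3,
$$\mathrm{TV}(p_t,\vartheta^{\otimes n})+\mathrm{TV}(\theta_t,T(\vartheta))\le2nL\eta^{d/4}+CN^{-1/8},$$
except with probability at most $NL2^K\exp(-2\eta^{-d/2})+\exp(-N^{1/5})$.

The marginals of $p_t$ average to $\theta_{t-1}$, so $\mathrm{TV}(\theta_{t-1},\vartheta)\le\mathrm{TV}(p_t,\vartheta^{\otimes n})$. Replacing $\vartheta$ by $\theta_{t-1}$ therefore multiplies the bound by at most $2n+1$. Since $\eta^{-d}$ grows as a positive power of $N$, a union bound over $t\le\exp(N^c)$ proves the theorem for small $c$. ∎
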